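\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Nudge}{\textsc{Nudge}}
\newcommand{\Safe}{\textsc{SafeStack}}
\newcommand{\Cp}{\mathrm{Cp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Stacking beats every selection rule:\\ test error and unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Breiman observed that a nonnegative combination of regression fits predicts better than the single fit chosen by cross-validation. Chen, Klusowski and Tan proved a version of this for nested models, selection by an information criterion, Gaussian noise of known variance, and in-sample error. We remove these four restrictions for least-squares models whose dimensions are at least a constant multiple of the logarithm of their number. Given only the data and the index chosen by an \emph{arbitrary} rule, an explicit stack of two models has strictly smaller risk than the chosen model. For fixed design this holds for every regression function under heteroskedastic sub-Gaussian noise. For random design it holds for the expected test error, with misspecified models and no knowledge of the distribution, under a dimension condition that depends on the signal-to-noise ratio. For fixed design with known variance, the same strict improvement can be combined with a sharp oracle inequality over all stacks, at a logarithmic price that we show is necessary.
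\end{abstract}

\section{Introduction}
In the 1990s Leo Breiman ran a series of experiments on regression trees, subset regressions and ridge regressions. The custom was to fit several candidates, keep the one with the lowest cross-validation error and discard the rest. Following \citet{wolpert}, Breiman instead combined the candidates with nonnegative weights. The combination consistently predicted better than the winner, and its weights summed to roughly one \citep{breiman}. The method is now known as \emph{stacking}.

Most theory for combining estimators shows that the combination is not much worse than the best candidate. This does not explain Breiman's observation, since the remainder in such a bound can exceed the whole difference between stacking and selection. \citet{ckt} proved that a stack has \emph{strictly} smaller risk than the selected model. To do so they departed from Breiman's setting. Their error is measured on the training inputs, their noise is Gaussian with known variance, their models are nested, and the winner is chosen by a criterion such as AIC rather than by cross-validation.

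This leaves the following question:

\medskip\noindent
\textbf{Suppose a least-squares model is chosen by \emph{cross-validation}, or by any other rule, and the noise distribution is \emph{unknown}. Is there a stack with strictly smaller risk, also \emph{on new data}?}
\medskip

We answer it positively, provided that the models are not too small relative to their number.

Section~\ref{sec:prelim} gives the notation and the earlier result. In Section~\ref{sec:nudge} we define a second step that can follow any selection rule. It shrinks the chosen fit slightly and moves a small weight to one other model.

For fixed design (Section~\ref{sec:fixed}), we prove that this step lowers the risk for every regression function and every rule, when the noise level is known only up to a constant factor. If the variance is known, we also obtain a stack that beats the rule and nearly matches the best fixed weights.

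For random design (Section~\ref{sec:random}), we prove that the step lowers the expected test error. There the procedure has no tuning parameters, while the required dimension grows with the signal-to-noise ratio.

We close with related work and with the cases that remain open. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We observe $(x_1,y_1),\dots,(x_n,y_n)$. We write $P_n$ for the sample average, $\|f\|_n^2=P_nf^2$ for the empirical norm, and $|\cdot|$ for the Euclidean norm. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

\subsection{Model and Notation}
\paragraph{Models} The models $F_1,\dots,F_M$ are linear spaces of functions of $x$, fixed in advance, with dimensions $d_1,\dots,d_M$. They may overlap in any way, and none has to contain the regression function. The least-squares fit in $F_m$ is $f_m$, and its training error is $\hat R_m=\|y-f_m\|_n^2$.

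\paragraph{Evaluation} The \emph{loss} of a fit $f$ is $\calL(f)=\|f-\mu\|^2$ and its \emph{risk} is $\calR(f)=\E\calL(f)$. The norm and the target $\mu$ depend on the design.
\begin{itemize}
\item In \emph{fixed design}, functions are identified with their vectors of values, $y=\mu+Z$ with $\mu\in\mathbb R^n$ arbitrary, and $\|\cdot\|=\|\cdot\|_n$.
\item In \emph{random design}, the pairs are i.i.d.\ from $P$, the norm is that of $L^2(P)$, and $\mu=y$. Thus $\calL(f)$ is the mean squared error on a new pair.
\end{itemize}
In both cases, let $g_m$ be the orthogonal projection of $\mu$ on $F_m$, and put
\[
e_m=f_m-g_m,\qquad b_m=\|\mu-g_m\|^2,\qquad D_{lm}=\|g_l-g_m\|,\qquad J_{lm}=\|f_l-f_m\|.
\]
Since $\mu-g_m$ is orthogonal to $F_m$,
\begin{equation}\label{eq:orth}
\calL(f_m)=b_m+\|e_m\|^2,\qquad \ip{f_m-\mu}{f_m}=\|e_m\|^2+\ip{e_m}{g_m}.
\end{equation}

\paragraph{Selection rules} A \emph{selection rule} is any random index $k\in\{1,\dots,M\}$ defined jointly with the sample. It may come from cross-validation, from a sequence of tests, or from an analyst looking at plots. It may even be the index with the smallest true loss.

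\paragraph{Stacks} Set $f_0=0$ and $d_0=0$. A \emph{stack} is $f_w=\sum_{m=0}^Mw_mf_m$, where $w$ lies in the probability simplex $\mathcal W$ on $\{0,\dots,M\}$ and may depend on the data. The weights of the $M$ models are therefore nonnegative and sum to at most one.

\begin{definition}
The family of models is \emph{$K$-summable} if $\sum_{m=1}^Me^{-d_m/K}\le 1/2$.
\end{definition}
Any family with $\dmin\ge K\log(2M)$ is $K$-summable. So is a strictly nested family of any length with $\dmin\ge K\log(2K+2)$. Conversely, summability implies $\dmin\ge K\log2$.

\subsection{Stacking Nested Models}
\begin{theorem}[\citealp{ckt}]\label{thm:ckt}
Consider fixed design with $Z\sim N(0,\sigma^2I)$ and known $\sigma$. Suppose that $F_1\subset\dots\subset F_M$ and $d_m\ge d_{m-1}+3$ for all $m$. Let $k$ minimize $\hat R_m+\lambda\sigma^2d_m/n$ over $0\le m\le M$, where $\lambda>0$. Then there is a stack whose risk is smaller than $\calR(f_k)$ for every $\mu$.
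\end{theorem}
The proof writes both estimators in closed form through isotonic regression and applies Stein's lemma. Neither tool is available for cross-validation among overlapping models with non-Gaussian noise.

\section{A Stack of Two Models}\label{sec:nudge}
By \eqref{eq:orth}, a least-squares fit tends to overshoot in its own direction by $\|e_m\|^2$, which suggests shrinking it. After selection, shrinkage alone can fail. Take fixed design, standard Gaussian noise, and two orthogonal models of dimension $d$ with $\|g_1\|=\|g_2\|=T$. The rule that picks the smaller $\ip{y}{g_m}$ has
\[
\E\ip{f_k-\mu}{f_k}=\frac dn-\frac{T}{\sqrt{\pi n}}.
\]
For large $T$ this is negative, so every fixed shrinkage factor increases the risk.

A rule can do such damage only when the models disagree, and disagreement is what makes averaging useful. Alg.~\ref{alg:nudge} therefore also moves toward a \emph{partner}: a model that fits well and differs from the chosen one.

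\begin{algorithm}[ht]
\caption{\Nudge}\label{alg:nudge}
\KwIn{Fits $f_1,\dots,f_M$, chosen index $k$, constant $A\ge1$, penalties $\hat r_1,\dots,\hat r_M$, step $\gamma\in(0,1/2]$}
$\rho\gets 1/(28A^2)$\;
$j\gets\argmin_{1\le m\le M}\big\{\hat R_m+5A\hat r_m-\frac12\|f_m-f_k\|_n^2\big\}$\;
\Return $(1-\gamma-\rho\gamma)f_k+\rho\gamma f_j$\;
\end{algorithm}

The output is $f_k+\gamma h$ with $h=\rho(f_j-f_k)-f_k$, so
\begin{equation}\label{eq:expand}
\calL(\Nudge)-\calL(f_k)=2\gamma\ip{f_k-\mu}{h}+\gamma^2\|h\|^2.
\end{equation}
The next lemma bounds the first term and involves no probability. In its applications, $r_m$ is the typical size of $\|e_m\|^2$, $u$ is of order $1/n$, and $\zeta$ has mean zero.

\begin{lemma}\label{lem:step}
Let $r_1,\dots,r_M>0$, $u\ge0$ and $\zeta\in\mathbb R$. Put $\eta=\rho^2/22$ and $u_{lm}=\eta(r_l+r_m)+u$. Let $*$ be an index minimizing $b_m+10Ar_m$. Suppose that for all $1\le l,m\le M$,
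\begin{enumerate}
\item[\textup{(H1)}] $r_m/A-u_{mm}\le\|e_m\|^2\le Ar_m+u$;
\item[\textup{(H2)}] $|\ip{e_m}{g_m}-\zeta|\le D_{m*}\sqrt{u_{m*}}+u_{m*}$;
\item[\textup{(H3)}] $|\hat R_l-\hat R_m-(b_l-b_m)|\le D_{lm}^2/32+A(r_l+r_m)+u$;
\item[\textup{(H4)}] $\frac12J_{lm}^2\le\|f_l-f_m\|_n^2\le\frac32J_{lm}^2$ and $\frac12r_m\le\hat r_m\le\frac32r_m$.
\end{enumerate}
Then for every $k$,
\[
2\ip{f_k-\mu}{h}\le-\frac{r_k}{A}+\frac{28u}{\rho}-2\zeta.
\]
\end{lemma}
The proof is in Appendix~\ref{app:step}. The term $\zeta$ can be much larger than the gain $r_k/A$. What matters is that $\zeta$ does not depend on $k$, so no rule can change its expectation.

\section{Fixed Design}\label{sec:fixed}
Throughout this section the noise variables $Z_i$ are independent and centered, and satisfy
\begin{equation}\label{eq:noise}
\E e^{tZ_i}\le e^{\sigma^2t^2/2}\quad\text{for all }t,\qquad \Var Z_i\ge\sigma^2/\kappa .
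\end{equation}
The bounds $\sigma>0$ and $\kappa\ge1$ are known.

\subsection{General Noise}
Here the distributions of the $Z_i$, including their variances, are unknown and may differ across observations.

\begin{theorem}\label{thm:fixed}
There is a constant $K$, depending only on $\kappa$, such that the following holds for every $K$-summable family. Fix $a\in(0,\dmin]$ and run Alg.~\ref{alg:nudge} with
\[
A=3\kappa,\qquad \hat r_m=\frac{\sigma^2d_m}{n},\qquad \gamma=\frac{a\sigma^2}{8An(\sigma^2+\|y\|^2)}.
\]
Then for every $\mu\in\mathbb R^n$, every noise satisfying \eqref{eq:noise} and every selection rule $k$,
\[
\calR(\Nudge)\le\calR(f_k)-\frac{\sigma^4\,a\,\dmin}{64A^2n^2(\sigma^2+\|\mu\|^2)}.
\]
\end{theorem}
In words, one second step improves on all selection rules at once, without knowing which was used. With $a=\dmin$ and $\|\mu\|\ge\sigma$, the gain has the order of the James--Stein gain in dimension $\dmin$. The proof is in Appendix~\ref{app:fixed}.

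\subsection{Known Variance}
Alg.~\ref{alg:nudge} stays close to the chosen model even when another stack is far better. If all the $Z_i$ have the same known variance $\tau^2$, we can take such gains as well. Define
\begin{gather*}
\Cp(w)=\|y-f_w\|^2+\frac{2\tau^2}{n}\sum_mw_md_m,\qquad V(w)=\sum_mw_m\|f_m-f_w\|^2,\\
t=\frac{K'\sigma^2}{n}\log\big(Mn(1+\|y\|^2/\sigma^2)\big),\qquad H(w)=\Cp(w)+2\sqrt{tV(w)} .
\end{gather*}

\begin{algorithm}[ht]
\caption{\Safe}\label{alg:safe}
\KwIn{Fits $f_1,\dots,f_M$, chosen index $k$}
$\beta\gets$ the weights returned by \Nudge\ in Theorem~\ref{thm:fixed}, with $a=1$\;
$\hat w\gets$ any point of $\mathcal W$ with $H(\hat w)\le\min_{\mathcal W}H+t$\;
\Return $f_{\hat w}$ if $H(\beta)-H(\hat w)\ge21t$, and $f_\beta$ otherwise\;
\end{algorithm}

One can find $\hat w$ by minimizing $\Cp(w)+V(w)/i+ti$ over $w\in\mathcal W$ and integers $1\le i\le1+\|y\|/\sqrt t$. For each $i$ this is a convex quadratic program. Since $V(w)\le\|y\|^2$, the minimum over $i$ lies between $H(w)$ and $H(w)+t$.

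\begin{theorem}\label{thm:safe}
There are constants $K,K',C$, depending only on $\kappa$, such that for every $K$-summable family, every $\mu$ and every selection rule $k$, we have $\calR(\Safe)<\calR(f_k)$ and
\[
\calR(\Safe)\le\min_{v\in\mathcal W}\Big\{\calR(f_v)+C\sqrt{\Lambda\,\E V(v)}\Big\}+C\Lambda,
\]
where $\Lambda=\frac{\sigma^2}{n}\log\big(2Mn(1+\|\mu\|^2/\sigma^2)\big)$.
\end{theorem}
The proof is in Appendix~\ref{app:safe}. Since $V$ vanishes at the vertices of $\mathcal W$, the risk is at most $\min_m\calR(f_m)+C\Lambda$.

If we do not ask to beat the rule, a remainder of order $\sigma^2\log M/n$ is attainable \citep{bellec}. The next result shows that the extra $\log n$ is necessary. It also shows that, for signals of size at least $\sigma$, the guaranteed gain in Theorem~\ref{thm:fixed} cannot be improved in order.

\begin{proposition}\label{prop:lower}
Let $Z\sim N(0,\sigma^2I)$, and let $\hat f$ be any estimator.
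\begin{enumerate}
\item[\textup{(i)}] For each $T>0$ there is $\mu\in F_1$ with $\|\mu\|\le T$ and $\calR(\hat f)\ge\calR(f_1)-\pi^2\sigma^4d_1^2/(n^2T^2)$.
\item[\textup{(ii)}] Let $F_1\subset F_2$ have dimensions $d$ and $d+1$, and let $k$ minimize the BIC criterion $\hat R_m+\sigma^2d_m\log n/n$. Suppose that $\calR(\hat f)\le\calR(f_k)$ whenever $\|\mu\|\le\sigma$. If $n\ge n_0(d)$, then for some such $\mu$,
\[
\calR(\hat f)\ge\min_m\calR(f_m)+\frac{\sigma^2\log n}{4n}.
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:lower}.

\section{Random Design}\label{sec:random}
We now turn to error on new data. The algorithm no longer knows the noise level, and it does not know the norm in which it is judged.

\begin{definition}
Let $\phi_m(x)\in\mathbb R^{d_m}$ list an orthonormal basis of $F_m$ in $L^2(P)$. The distribution $P$ is \emph{$\kappa$-regular} if, for all $l$ and $m$,
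\begin{enumerate}
\item[\textup{(R1)}] $\|g\|_{\psi_2}\le\kappa\|g\|$ for every $g$ in the span of $y$, $F_l$ and $F_m$;
\item[\textup{(R2)}] $P(|f(x)|\le t\|f\|)\le\kappa t$ for every nonzero $f\in F_m$ and every $t>0$;
\item[\textup{(R3)}] $\Var\big(|\phi_m(x)|^2\big)\le\kappa d_m$.
\end{enumerate}
\end{definition}
For regressions on subsets of the covariates, every centered jointly Gaussian distribution is regular with an absolute $\kappa$, whatever its covariance.

More generally, let $x$ be a linear image of a vector $\xi$ whose coordinates are independent, standardized and sub-Gaussian, with bounded densities. Then (R3) is a direct computation, and (R2) follows from the density bound for linear images in \citet{rv15}. Condition (R1) holds whenever the residual of $y$ from its best linear predictor in $\xi$ has comparable $\psi_2$ and $L^2$ norms. This allows nonlinear regression functions and heteroskedastic, asymmetric noise.

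\begin{theorem}\label{thm:random}
For every $\kappa\ge1$ there is a constant $K$ such that the following holds. Let $P$ be $\kappa$-regular, let $s^2=\min_mb_m>0$, and let $B\ge\|y\|^2/s^2$. Suppose that the family is $KB$-summable and $\max_md_m\le n/(KB)$. Run Alg.~\ref{alg:nudge} with
\[
A=9,\qquad \hat r_m=\frac{\hat R_md_m}{n},\qquad\text{and a deterministic step }\ 0<\gamma\le\frac{\dmin}{\sqrt K\,Bn}.
\]
Then for every selection rule $k$,
\[
\calR(\Nudge)\le\calR(f_k)-\frac{\gamma s^2\dmin}{10n}.
\]
The step $\gamma=1/n$ is always allowed.
\end{theorem}
In words, a stack has smaller expected test error than the model chosen by cross-validation, for any number of folds. The proof is in Appendix~\ref{app:random}. We note three features of the result:
\begin{itemize}
\item With $\gamma=1/n$, the algorithm uses neither $\kappa$ nor $B$, and its weights sum to $1-1/n$.
\item For centered data, one can take $B=1/(1-R^2)$, where $R^2$ is the largest population coefficient of determination among the models.
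\item The estimation error of the smallest model is of order $s^2\dmin/n$ when $B$ is bounded. If $\dmin$ is proportional to $n$, the largest allowed step gains a constant fraction of this amount.
\end{itemize}

\section{Related Work}
The closest result is Theorem~\ref{thm:ckt}. Our theorems do not contain it. \citet{ckt} allow models of dimension three, let the rule choose the null model, and guarantee a larger gain for very weak signals. We require larger models, and in return allow arbitrary overlap, arbitrary rules, non-Gaussian noise and random design.

Strict improvement by shrinkage goes back to \citet{js}. \citet{baranchik} treated a single regression with Gaussian random design, and \citet{smr} treated the choice between two nested models by a test. \citet{bma} apply shrinkage to the output of a black-box algorithm. Their Theorem~4.1 splits the change in risk into a covariance term and a quadratic term without assuming normality, as we do in \eqref{eq:expand}. It requires an unbiased output, which a selected fit generally is not.

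Sharp oracle inequalities for combining least-squares or affine estimators appear in \citet{lb} and \citet{bellec}; see also \citet{peng}. \citet{cuiyang} study how much oracle weights gain from non-nested candidates. These works compare with an oracle rather than with a given data-driven rule. Our partner step is related to the star algorithm of \citet{audibert} and to greedy $Q$-aggregation \citep{drz}. In Theorem~\ref{thm:safe}, the use of $V$ and of distances between fits to control the noise follows \citet{bellec}.

Summability conditions on model dimensions are standard in model selection \citep{bm}. The truncated Gaussian integral in Lemma~\ref{lem:norm} is a technique of \citet{sz}. Proposition~\ref{prop:lower}(ii) uses the constrained risk argument of \citet{bl}, and is close in spirit to the conflict between AIC and BIC shown by \citet{yang}.

\section{Conclusion}
We showed that a stack of two least-squares fits has strictly smaller risk than the fit chosen by any rule, both in sample and on new data. A rule can cancel the benefit of shrinkage only by exploiting disagreement among the models, and the same disagreement then pays for a step toward a second model.

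Some cases remain open. Our theorems concern the weights defined here, not Breiman's nonnegative least-squares weights, and we have not optimized the constants. Summability excludes very rich families, such as all subsets of the covariates. Finally, Theorem~\ref{thm:fixed} holds at every signal strength, whereas the dimension condition in Theorem~\ref{thm:random} depends on $B$. We do not know whether that dependence can be removed.

\appendix
\section{Concentration Inequalities}
We use three standard facts \citep{vershynin}.
\begin{itemize}
\item \emph{Products.} $\|gh\|_{\psi_1}\le\|g\|_{\psi_2}\|h\|_{\psi_2}$.
\item \emph{Bernstein's inequality.} With probability at least $1-2e^{-z}$, we have $|(P_n-P)g|\le C\|g\|_{\psi_1}(\sqrt{z/n}+z/n)$.
\item \emph{Hanson--Wright inequality.} Under \eqref{eq:noise}, with probability at least $1-2e^{-z}$, we have $|Z^\top\Pi Z-\E Z^\top\Pi Z|\le C\sigma^2(\|\Pi\|_F\sqrt z+\|\Pi\|_{\rm op}z)$.
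\end{itemize}
Random design also requires the following lemma.

\begin{lemma}\label{lem:norm}
Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d.\ and centered, with covariance $\Gamma$ and $d\le n$. Suppose that $\|t^\top X_1\|_{\psi_1}\le L|t|$ for all $t$, and put $S=n^{-1/2}\sum_iX_i$. For $1\le z\le n$, with probability at least $1-5e^{-z}$,
\[
\big||S|^2-\tr\Gamma\big|\le C\big(\sqrt{dz}+z+d^2/n\big),
\]
where $C$ depends only on $L$.
\end{lemma}
\begin{proof}
We have $\|\Gamma\|_{\rm op}\le C$. Bernstein's inequality and a $1/2$-net of the sphere give $\Pr(|S|>C_1\sqrt{d+z})\le e^{-z}$ for $z\le n$. This proves the claim when $z\ge d$.

Suppose that $z<d$. Let $U$ be an independent standard Gaussian vector, so that $\Pr(|U|>3\sqrt d)\le e^{-d}$. For a small constant $a_0\le1$, put
\[
a^2=a_0^2\sqrt{z/d},\qquad R=(3+2C_1)\sqrt d,\qquad \Psi=a^4d+a^3d\sqrt{d/n}.
\]
If $|t|\le aR$, then $L|t|/\sqrt n$ is small. A third-order Taylor expansion for one summand therefore gives
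\[
\E e^{t^\top S}\le e^{t^\top\Gamma t/2+C|t|^3/\sqrt n},\qquad
|\E e^{it^\top S}|\le e^{-t^\top\Gamma t/2+C|t|^3/\sqrt n}.
\]
In addition,
\[
\E e^{\pm a^2U^\top\Gamma U/2}=\det(I\mp a^2\Gamma)^{-1/2}\le e^{\pm a^2\tr\Gamma/2+Ca^4d}.
\]

The event $\mathcal A=\{|S|\le2C_1\sqrt d\}$ has probability at least $1-e^{-d}$. On this event,
\[
\E_U\big[e^{aU^\top S};|U|\le R\big]=e^{a^2|S|^2/2}\Pr\nolimits_U(|U+aS|\le R)\ge\tfrac12e^{a^2|S|^2/2}.
\]
Taking the expectation over $S$ first gives $\E[e^{a^2(|S|^2-\tr\Gamma)/2};\mathcal A]\le2e^{C\Psi}$.

For the lower tail, write $e^{-a^2|S|^2/2}=\E_Ue^{iaU^\top S}$ and split according to whether $|U|\le R$. This gives
\[
\E e^{-a^2(|S|^2-\tr\Gamma)/2}\le e^{C\Psi}+e^{a^2\tr\Gamma/2-d}\le2e^{C\Psi}.
\]
By Markov's inequality, $\big||S|^2-\tr\Gamma\big|\le2(z+C\Psi)/a^2$ with probability at least $1-5e^{-z}$. Finally, $z/a^2=\sqrt{dz}/a_0^2$ and $\Psi/a^2\le2a^2d+d^2/n$.
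\end{proof}

\section{Proofs}
From here on, $C,C_1,C_2$ depend only on $\kappa$, and $C$ may change from line to line. None of them depends on $K$, which is chosen last.

\subsection{Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Put $q_{lm}=A(r_l+r_m)+2u$. By (H1), $\|e_l\|^2+\|e_m\|^2\le q_{lm}$. Hence $D_{lm}^2\le2J_{lm}^2+4q_{lm}$, that is,
\begin{equation}\label{eq:JD}
\tfrac14J_{lm}^2\ge\tfrac18D_{lm}^2-\tfrac12q_{lm}.
\end{equation}
The partner $j$ minimizes
\[
S_m=\hat R_m-\hat R_k+5A\hat r_m-\tfrac12\|f_m-f_k\|_n^2.
\]
Using \eqref{eq:orth} and (H3), then (H4), and then \eqref{eq:JD},
\begin{align*}
2\ip{f_k-\mu}{f_j-f_k}&=\calL(f_j)-\calL(f_k)-J_{jk}^2\\
&\le\hat R_j-\hat R_k+\tfrac1{32}D_{jk}^2+2q_{jk}-J_{jk}^2\\
&\le S_j-\tfrac52Ar_j-\tfrac14J_{jk}^2+\tfrac1{32}D_{jk}^2+2q_{jk}\\
&\le S_j+\tfrac52Ar_k+5u.
\end{align*}

Write $D=D_{k*}$. By the choice of $*$, we have $b_*-b_k\le10A(r_k-r_*)$. Using (H3), (H4) and \eqref{eq:JD} again,
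\begin{align*}
S_j\le S_*&\le b_*-b_k+\tfrac1{32}D^2+q_{k*}+\tfrac{15}2Ar_*-\tfrac14J_{k*}^2\\
&\le\tfrac{23}2Ar_k-Ar_*+3u-\tfrac1{16}D^2.
\end{align*}
Therefore
\begin{equation}\label{eq:partner}
2\ip{f_k-\mu}{f_j-f_k}\le14Ar_k-r_*+8u-\tfrac1{16}D^2.
\end{equation}

For the shrinkage direction, we use \eqref{eq:orth}, (H1), (H2) and $2D\sqrt{u_{k*}}\le\rho D^2/16+16u_{k*}/\rho$. They give
\begin{equation}\label{eq:shrink}
-2\ip{f_k-\mu}{f_k}\le-\frac{2r_k}{A}+2u_{kk}+\frac{\rho D^2}{16}+\frac{18u_{k*}}{\rho}-2\zeta.
\end{equation}

Add $\rho$ times \eqref{eq:partner} to \eqref{eq:shrink}. The terms in $D^2$ cancel. The coefficient of $r_*$ is $-\rho+18\eta/\rho\le0$. The coefficient of $r_k$ is at most
\[
\frac1{2A}-\frac2A+\frac{22\eta}{\rho}\le-\frac1A,
\]
and that of $u$ is $8\rho+2+18/\rho\le28/\rho$.
\end{proof}

\subsection{Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
By scaling, assume $\sigma=1$. Take $r_m=\hat r_m=d_m/n$, so that (H4) holds and the index $*$ is deterministic. Put $\zeta=\ip{Z}{g_*}$.

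\paragraph{The hypotheses of Lemma~\ref{lem:step}} Here $e_m$ is the projection of $Z$ on $F_m$. Thus
\[
\E\|e_m\|^2\in[r_m/\kappa,r_m],\qquad \ip{e_m}{g_m}=\ip{Z}{g_m},
\]
and
\[
\hat R_l-\hat R_m-(b_l-b_m)=-2\ip{Z}{g_l-g_m}-\|e_l\|^2+\|e_m\|^2.
\]
For a positive integer $w$, put $z_{lm}=w+(d_l+d_m)/K$ and consider the inequalities
\[
|\ip{Z}{g_l-g_m}|\le D_{lm}\sqrt{\frac{2z_{lm}}n},\qquad
\frac{r_m}{2\kappa}-\frac{Cz_{mm}}n\le\|e_m\|^2\le2r_m+\frac{Cz_{mm}}n .
\]
By \eqref{eq:noise} and the Hanson--Wright inequality, they fail with probability at most $2e^{-z_{lm}}$ and $2e^{-z_{mm}}$, respectively. Let $W$ be the least $w$ at which they hold for all $l,m$. Summability gives $\Pr(W>w)\le Ce^{-w}$.

Take $w=W$. We have $2D_{lm}\sqrt{2z_{lm}/n}\le D_{lm}^2/32+64z_{lm}/n$, so all remaining error terms for the pair $(l,m)$ are at most $C_1z_{lm}/n$ for a constant $C_1\ge2$. Put $u=C_1W/n$ and take $K\ge C_1/\eta$. Then $C_1z_{lm}/n\le u_{lm}$, and (H1)--(H3) hold with $A=3\kappa$.

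\paragraph{Taking expectations} Put $\omega=1/(1+\|y\|^2)$ and $N=1+\|\mu\|^2$, so that $\gamma=a\omega/(8An)$. Since $\|h\|\le2\|y\|$, we have $\gamma\|h\|^2\le\dmin/(2An)$. By \eqref{eq:expand} and Lemma~\ref{lem:step},
\begin{equation}\label{eq:pointwise}
\calL(\Nudge)-\calL(f_k)\le\frac{a\omega}{8An}\Big(-\frac{\dmin}{2An}+\frac{CW}{n}-2\zeta\Big).
\end{equation}
The right side does not involve $k$.

Since $N\le2(1+\|y\|^2)(1+\|Z\|^2)$, we have
\begin{equation}\label{eq:omega}
(\E\omega^8)^{1/8}\le C/N,
\end{equation}
and hence $\E[\omega W]\le C/N$. Put $\bar\omega=1/(1+\E\|y\|^2)$, which lies in $[1/(2N),1/N]$. By Jensen's inequality, $\E\omega\ge\bar\omega$.

Both $\zeta$ and $\|y\|^2-\E\|y\|^2$ have $L^3$ norm at most $C\sqrt{N/n}$. Since $\E\zeta=0$, H\"older's inequality gives
\[
|\E[\omega\zeta]|=|\E[(\omega-\bar\omega)\zeta]|
=\bar\omega\,\big|\E\big[\omega(\E\|y\|^2-\|y\|^2)\zeta\big]\big|\le\frac{C}{nN}.
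\]
Taking expectations in \eqref{eq:pointwise},
\[
\calR(\Nudge)-\calR(f_k)\le\frac{a}{8An^2N}\Big(-\frac{\dmin}{4A}+C\Big).
\]
As $\dmin\ge K\log2$, the bracket is at most $-\dmin/(8A)$ when $K$ is large.
\end{proof}

\subsection{Theorem~\ref{thm:safe}}\label{app:safe}
\begin{proof}
Assume $\sigma=1$ and keep the notation $\omega,N$. Put $\nu_m=\ip{Z}{f_m}-\tau^2d_m/n$ for $0\le m\le M$. Then $\calL(f_w)-\Cp(w)-2\sum_mw_m\nu_m$ does not depend on $w$. Define the event
\[
\mathcal G=\big\{2|\nu_l-\nu_m|\le\sqrt t\,J_{lm}+t\ \text{ for all }0\le l,m\le M\big\}.
\]

\paragraph{The probability of $\mathcal G$} Let $\Pi$ be the difference of the projections on $F_l$ and $F_m$, with $F_0=\{0\}$. Then $\|\Pi\|_{\rm op}\le1$ and
\[
\bar J^2:=\E J_{lm}^2=\|\Pi\mu\|^2+\tau^2\|\Pi\|_F^2/n.
\]
The variables $\nu_l-\nu_m$ and $J_{lm}^2-\bar J^2$ are the centered versions of
\[
\ip{Z}{\Pi\mu}+\ip{Z}{\Pi Z}\qquad\text{and}\qquad2\ip{Z}{\Pi^2\mu}+\ip{Z}{\Pi^2Z}.
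\]
By \eqref{eq:noise} and Hanson--Wright, with probability at least $1-Ce^{-z}$ both are at most $C(\bar J\sqrt{z/n}+z/n)$ in absolute value. The second bound implies $\bar J^2\le2J_{lm}^2+Cz/n$. The first then gives, for some $C_2\ge1$,
\[
2|\nu_l-\nu_m|\le\sqrt{C_2z/n}\,J_{lm}+C_2z/n.
\]

Let $W_0$ be the least positive integer $z$ at which this holds for all pairs. Then $\Pr(W_0>z)\le CM^2e^{-z}$, so $\E e^{W_0/2}\le CM^2$. Take $K'=16C_2$. If $\mathcal G$ fails, then $W_0>16\log(Mn/\omega)$. By Cauchy--Schwarz and \eqref{eq:omega},
\[
\Pr(\mathcal G^c)\le(Mn)^{-4}\,\E[e^{W_0/4}\omega^4]\le C(nN)^{-4}.
\]
Every stack has loss at most $2\|y\|^2+2\|\mu\|^2$, whose $L^2$ norm is at most $CN$. Therefore
\begin{equation}\label{eq:bad}
\E[\calL(\Safe);\mathcal G^c]\le\frac{C}{n^2N}.
\end{equation}

\paragraph{Two inequalities on $\mathcal G$} Let $w,v\in\mathcal W$ and $J=\|f_w-f_v\|$. We have
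\[
\sum_{l,m}w_lv_mJ_{lm}^2=J^2+V(w)+V(v).
\]
Averaging the inequalities that define $\mathcal G$ therefore gives
\begin{equation}\label{eq:compare}
\calL(f_w)-\calL(f_v)\le\Cp(w)-\Cp(v)+\sqrt t\big(J+\sqrt{V(w)}+\sqrt{V(v)}\big)+t.
\end{equation}

Suppose that $H(w)\le\min H+\epsilon$. The midpoint $\bar w=(w+v)/2$ satisfies
\[
\Cp(\bar w)=\frac{\Cp(w)+\Cp(v)}2-\frac{J^2}4,\qquad V(\bar w)=\frac{V(w)+V(v)}2+\frac{J^2}4.
\]
From $H(w)\le H(\bar w)+\epsilon$ and subadditivity of the square root,
\[
\Cp(w)-\Cp(v)\le-(4-2\sqrt2)\sqrt{tV(w)}+2\sqrt{2tV(v)}+2\sqrt t\,J-\tfrac12J^2+2\epsilon.
\]
Insert this in \eqref{eq:compare}. Since $4-2\sqrt2\ge1$ and $3\sqrt t\,J\le J^2/4+9t$,
\begin{equation}\label{eq:oracle}
\calL(f_w)-\calL(f_v)\le4\sqrt{tV(v)}-\tfrac14J^2+10t+2\epsilon.
\end{equation}

\paragraph{Strict improvement} We have
\[
V(\beta)\le\sum_m\beta_m\|f_m-f_k\|^2\le2\gamma\|y\|^2\le1/n\le t.
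\]
Suppose that $\mathcal G$ holds and the algorithm returns $f_{\hat w}$. Apply \eqref{eq:compare} and \eqref{eq:oracle} with $w=\hat w$, $v=\beta$ and $\epsilon=t$. They bound $\calL(f_{\hat w})-\calL(f_\beta)$ by $-17t+\sqrt t\,J$ and by $16t-J^2/4$, respectively. These two bounds sum to $-(J/2-\sqrt t)^2\le0$.

Thus $\calL(\Safe)\le\calL(f_\beta)$ on $\mathcal G$. By \eqref{eq:bad} and Theorem~\ref{thm:fixed},
\[
\calR(\Safe)\le\calR(f_k)-\frac{1}{n^2N}\Big(\frac{\dmin}{64A^2}-C\Big),
\]
and the bracket is positive when $K$ is large.

\paragraph{Oracle inequality} The returned weights always satisfy $H\le\min H+22t$. By \eqref{eq:oracle}, on $\mathcal G$ the loss is at most $\calL(f_v)+4\sqrt{tV(v)}+54t$ for every $v$. Jensen's inequality gives $\E t\le K'\Lambda$. The claim follows from Cauchy--Schwarz and \eqref{eq:bad}.
\end{proof}

\subsection{Proposition~\ref{prop:lower}}\label{app:lower}
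\begin{proof}
Assume $\sigma=1$, multiply all losses by $n$, and use Euclidean orthonormal coordinates whose first $d=d_1$ axes span $F_1$. The observed coordinates are independent $N(\theta_i,1)$, with $|\theta|^2=n\|\mu\|^2$.

Give $\theta_1,\dots,\theta_d$ independent priors with density $R^{-1}\cos^2(\pi\theta/(2R))$ on $[-R,R]$. This density has Fisher information $\pi^2/R^2$. The van Trees inequality \citep{gl} bounds the Bayes risk in each coordinate below by $(1+\pi^2/R^2)^{-1}$. Hence, for any fixed values of the remaining $\theta_i$, the Bayes risk in the first $d$ coordinates is at least
\begin{equation}\label{eq:vt}
d-\pi^2d/R^2.
\end{equation}

(i) Take $R^2=nT^2/d$ and set the remaining coordinates to zero. The risk of $f_1$ is $d$, so the claim follows from \eqref{eq:vt}.

(ii) Let the first $d+1$ axes span $F_2$. Take $R^2=n/(2d)$ and $\theta_i=0$ for $i>d+1$. When $\theta_{d+1}=0$, the risk of BIC is $d+\E[U^2;U^2>\log n]$, where $U$ is standard normal. By the assumption on $\hat f$ and \eqref{eq:vt}, its coordinate $\hat\theta_{d+1}$ has second moment, averaged over the prior, at most
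\[
\epsilon=2\pi^2d^2/n+\E[U^2;U^2>\log n]=O\big(\sqrt{\log n/n}\big).
\]
Now set $\theta_{d+1}=\sqrt{(\log n)/3}$, which keeps $\|\mu\|\le1$. The likelihood ratio with respect to the previous case has second moment $n^{1/3}$. By Cauchy--Schwarz, the average of $|\hat\theta_{d+1}|$ is now at most $(\epsilon n^{1/3})^{1/2}=o(1)$. The Bayes risk is therefore at least
\[
d-o(1)+\big(\sqrt{(\log n)/3}-o(1)\big)^2.
\]
For large $n$ this exceeds the risk $d+1$ of $f_2$ by more than $(\log n)/4$.
\end{proof}

\subsection{Theorem~\ref{thm:random}}\label{app:random}
\begin{proof}
By scaling, assume $\|y\|=1$. Put
\[
\varepsilon_m=y-g_m,\qquad s_m^2=b_m\in[1/B,1],\qquad r_m=s_m^2d_m/n.
\]
The index $*$ is deterministic. The assumptions give
\begin{equation}\label{eq:sizes}
\frac{K\log2}{n}\le\frac{d_m}{Bn}\le r_m,\qquad s_m\Big(\frac{d_m}n\Big)^{3/2}\le\frac{r_m}{\sqrt K},\qquad n\ge K.
\end{equation}
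In particular, $\gamma=1/n$ is allowed when $K\ge3$.

Write $g_m=\theta_m^\top\phi_m$, where $|\theta_m|\le1$, and put
\[
\hat\Sigma_m=P_n\phi_m\phi_m^\top=I+\Delta_m,\qquad G_m=P_n(\phi_m\varepsilon_m),\qquad \zeta_m=\theta_m^\top G_m=P_n(g_m\varepsilon_m).
\]
By (R2), $\hat\Sigma_m$ is almost surely invertible. The coefficient vector of $e_m$ is $\hat\Sigma_m^{-1}G_m$. We take $\zeta=\zeta_*$, which has mean zero.

\paragraph{The good event} Let $\delta>0$ be a small constant depending only on $\kappa$. For an integer $1\le w\le\delta n$, put $z_{lm}=w+(d_l+d_m)/(KB)$, which is at most $n$. Consider the following statements.
\begin{enumerate}
\item[(a)] For every $g$ in the span of $y$, $F_l$ and $F_m$,
\[
\big|\|g\|_n^2-\|g\|^2\big|\le C\sqrt{(d_l+d_m+z_{lm})/n}\;\|g\|^2.
\]
\item[(b)] Both $|(P_n-P)(\varepsilon_l^2-\varepsilon_m^2)|$ and $|\zeta_l-\zeta_m|$ are at most $CD_{lm}\sqrt{z_{lm}/n}$.
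\item[(c)] The conclusion of Lemma~\ref{lem:norm}, with $z=z_{mm}$, holds for each of the centered vectors
\[
X^0=\phi_m\varepsilon_m/s_m,\qquad X^\pm=\phi_mg_m-\theta_m\pm X^0.
\]
\end{enumerate}
By (R1), each statement fails with probability at most $Ce^{-z_{lm}}$, where $l=m$ in (c). For (a), apply Bernstein's inequality on a $1/4$-net of the unit sphere of the span. For (b), apply it to the products
\[
\varepsilon_l^2-\varepsilon_m^2=(g_m-g_l)(\varepsilon_l+\varepsilon_m),\qquad
g_l\varepsilon_l-g_m\varepsilon_m=(g_l-g_m)(y-g_l-g_m),
\]
the second of which has mean zero. For (c), the product inequality shows that Lemma~\ref{lem:norm} applies with $L\le C$.

Let $W$ be the least $w\le\delta n$ at which (a)--(c) hold for all $l,m$, and let $\Omega$ be the event that such a $w$ exists. By summability,
\begin{equation}\label{eq:W}
\E[W;\Omega]\le C,\qquad \Pr(\Omega^c)\le Ce^{-\delta n}.
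\end{equation}
On $\Omega$ take $w=W$, and define
\[
E_{lm}=\frac{r_l+r_m}{\sqrt K}+\frac{\sqrt K\,W}{n}.
\]
By \eqref{eq:sizes}, $z_{lm}/n\le E_{lm}/\sqrt K$.

\paragraph{The hypotheses of Lemma~\ref{lem:step}} For small $\delta$ and large $K$, the relative error in (a) is at most $1/2$. Since $\hat R_m$ and $s_m^2$ are the squared distances from $y$ to $F_m$ in the two norms, (H4) follows. Also, the eigenvalues of $\hat\Sigma_m$ lie in $[1/2,3/2]$.

Fix $m$, drop its subscript where convenient, and write $z=z_{mm}$. We have $\E|\phi|^2=d$ and $\E[g\varepsilon]=0$. Hence (R1), (R3) and Cauchy--Schwarz give
\begin{equation}\label{eq:traces}
\big|\E[|\phi|^2\varepsilon^2]-s_m^2d\big|\le Cs_m^2\sqrt d,\qquad
\big|\E[|\phi|^2g\varepsilon]\big|\le Cs_m\sqrt d.
\end{equation}
Apply (c) to $X^0$ and use the first bound. Since $d/n\le1/K$, for large $K$ we get
\begin{equation}\label{eq:G}
s_m^2(d/2-Cz)/n\le|G|^2\le s_m^2(2d+Cz)/n.
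\end{equation}
Now $\|e_m\|=|\hat\Sigma^{-1}G|$ and $\|e_m\|_n^2=G^\top\hat\Sigma^{-1}G$, so
\begin{equation}\label{eq:h1}
\tfrac29r_m-CE_{mm}\le\|e_m\|^2\le8r_m+CE_{mm},\qquad \|e_m\|_n^2\le4r_m+CE_{mm}.
\end{equation}
Since $\hat R_m=P_n\varepsilon_m^2-\|e_m\|_n^2$, statement (b) and \eqref{eq:h1} imply
\begin{equation}\label{eq:h3}
|\hat R_l-\hat R_m-(b_l-b_m)|\le D_{lm}^2/32+4(r_l+r_m)+CE_{lm}.
\end{equation}

For (H2), the identity $\hat\Sigma^{-1}=I-\Delta+\Delta\hat\Sigma^{-1}\Delta$ gives
\[
\ip{e_m}{g_m}=\zeta_m-(\Delta\theta)^\top G+\theta^\top\Delta\hat\Sigma^{-1}\Delta G.
\]
The normalized sums of $X^\pm$ are $S^\pm=\sqrt n(\Delta\theta\pm G/s_m)$, so
\[
|S^+|^2-|S^-|^2=4n(\Delta\theta)^\top G/s_m.
\]
The traces of the two covariances differ by $4\E[|\phi|^2g\varepsilon]/s_m$. By (c) and \eqref{eq:traces},
\[
|(\Delta\theta)^\top G|\le Cs_m\big(\sqrt{dz}+z+d^2/n\big)/n.
\]
By (a) and \eqref{eq:G},
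\[
|\theta^\top\Delta\hat\Sigma^{-1}\Delta G|\le Cs_m\big((d+z)/n\big)^{3/2}.
\]
Both bounds are at most $CE_{mm}$. This follows from \eqref{eq:sizes}, from $z\le n$, and from
\[
s_m\sqrt{dz}/n=\sqrt{r_mz/n}\le r_m/\sqrt K+\sqrt Kz/n.
\]
Together with (b) and $E_{mm}\le2E_{m*}$, we obtain
\begin{equation}\label{eq:h2}
|\ip{e_m}{g_m}-\zeta|\le D_{m*}\sqrt{CE_{m*}}+CE_{m*}.
\end{equation}

Let $C_1$ be the largest constant in \eqref{eq:h1}--\eqref{eq:h2}. Put $u=C_1\sqrt K\,W/n$ and take $K\ge(C_1/\eta)^2$. Then $C_1E_{lm}\le u_{lm}$, and (H1)--(H3) hold with $A=9$. Write $r_{\min}=\min_mr_m$. By Lemma~\ref{lem:step}, on $\Omega$,
\begin{equation}\label{eq:first}
2\ip{f_k-y}{h}\le-\frac{r_{\min}}9+\frac{C\sqrt K\,W}{n}-2\zeta.
\end{equation}

\paragraph{Moments of the fits} We use Theorem~4 of \citet{mourtada}. It states that if $\E\phi\phi^\top=I_d$, the small-ball bound (R2) holds and $n\ge6d$, then
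\[
\Pr\big(\lambda_{\min}(P_n\phi\phi^\top)\le t\big)\le(Ct)^{n/6}\qquad\text{for all }t\in(0,1).
\]
Put $\lambda=\min_m\lambda_{\min}(\hat\Sigma_m)$. Summability and the upper bound on the dimensions imply $M\le e^{n/6}$. Therefore $\Pr(\lambda\le t)\le(eCt)^{n/6}$, and $\E\lambda^{-4}\le C$ when $n\ge48$.

Since $\|f_m\|^2\le\|y\|_n^2/\lambda$ and $\E\|y\|_n^8\le C$, the variable $Q=1+\max_m\|f_m\|^2$ satisfies $\E Q^2\le C$. In particular, all the risks are finite.

\paragraph{Taking expectations} We always have $|\ip{f_k-y}{h}|+\|h\|^2\le CQ$. Also, $\E[\zeta;\Omega]=-\E[\zeta;\Omega^c]$ and $\E\zeta^2\le C$. By Cauchy--Schwarz and \eqref{eq:W},
\[
\E[Q;\Omega^c]+|\E[\zeta;\Omega]|\le Ce^{-\delta n/2}\le C/n.
\]
Combining this with \eqref{eq:expand}, \eqref{eq:W} and \eqref{eq:first},
\[
\calR(\Nudge)-\calR(f_k)\le\gamma\Big(-\frac{r_{\min}}9\Pr(\Omega)+\frac{C\sqrt K}{n}+C\gamma\Big).
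\]
By \eqref{eq:sizes} and the bound on $\gamma$, the last two terms are at most $Cr_{\min}/\sqrt K$. Moreover, $\Pr(\Omega)\ge1-Ce^{-\delta K}$. For large $K$ the bracket is therefore at most $-r_{\min}/10$. Since $r_{\min}\ge s^2\dmin/n$, the theorem follows.
\end{proof}

\end{document}
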